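\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\renewcommand{\top}{{\mathrm{T}}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\eop}{\hfill\rule{4pt}{8pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Coordination of Unknown Nonlinear Agents with a Driven Leader over Switching Digraphs with Corrupted Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract} This paper studies how heterogeneous nonlinear agents can match the output of a linear leader of order and relative degree $n$ driven by an unknown input. The agents are in normal form, with unknown nonlinearities, positive high-frequency gains and bounded-input bounded-state internal dynamics. Each agent measures its own integrator states and the relative outputs of its neighbors, and sends no messages. Up to a known number of its readings of other followers may be falsified arbitrarily, while readings of the leader are trusted. First, we construct a controller with a time-varying gain $k$ that uses no bound on the network or on the input. If the input is bounded, the remaining readings are noise-free, and a cut condition holds on time windows of length proportional to $1/k$, it yields continuous controls and tracking errors $O(k^{-n})$ for all relative degrees. Exact tracking follows by letting $k\to\infty$. Then, for arbitrary switching within a finite family of digraphs, we show that this controller succeeds whenever any distributed controller does, and we characterize those families. Lower bounds show that the order of the error is sharp, as is the growth of the control for integrator chains.

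\section{Introduction}

Leader-following coordination asks a network of agents to reproduce a signal that only some of them can observe. When the leader is autonomous, the signal can be regenerated from a copy of its model. A maneuvering leader is harder to follow, since its input keeps acting on the tracking errors and is unknown to the followers.

For integrator agents, this problem was treated with a residual error in \cite{hong} and exactly, by variable structure control, in \cite{cao}. Identical linear agents were considered in \cite{li}. Tang \cite{tang} formulated it for heterogeneous nonlinear agents as a cooperative model matching problem. Theorem 3 of \cite{tang}, our starting point, solves it by a discontinuous adaptive law that needs neither the graph spectrum nor a bound on the input. That theorem requires a fixed graph with undirected links among the followers, known agent models with a Lipschitz condition, relative degrees not exceeding that of the leader, and the reliable exchange of $n$-dimensional vectors.

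Other works relax some of these requirements. Fixed digraphs are handled in \cite{lv} for identical linear agents that exchange observer states and know a bound on the input. Switching digraphs are handled in \cite{ye} for Euler--Lagrange agents, again with a communicated observer and a known bound. The distributed differentiators of \cite{aldana1,aldana2} communicate one scalar and converge in finite time, on fixed undirected graphs and with gains tuned to the graph and the input. The designs in \cite{bech,stoorvogel} need no network data and reach a prescribed nonzero accuracy on fixed graphs. The communication-free protocol in \cite{stoorvogel} assumes relative degree one. For networks with misbehaving members, discarding extreme readings \cite{leblanc} was applied to leader following in \cite{usevitch}. Sufficient graph conditions for a continuously moving leader were given in \cite{rezaee}, and discrete-time error bounds with multi-hop relays in \cite{yuan}.

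We are not aware of an earlier design that tracks a driven leader of arbitrary order exactly over arbitrarily switching digraphs, without communication and without bounds on the network or the input, even when all readings are correct. We give such a design and allow falsified readings. The contributions are as follows.
\begin{itemize}
\item We solve the problem of \cite{tang} without its relative degree and Lipschitz assumptions, and without knowledge of the agents' nonlinearities (Theorem \ref{thm:main}). Each agent uses only its own integrator states and relative outputs. The graph may be directed, switch with no dwell time, and lose connectivity on shrinking time intervals, subject to a cut condition. Up to $F$ follower readings per agent may be arbitrary, where $F$ is known.
\item For arbitrary switching within a finite family of digraphs, with trusted leader links and no noise, we give a necessary and sufficient solvability condition (Theorem \ref{thm:iff}). The necessity covers controllers that know the network and communicate freely.
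\item We show that the error order is sharp under our graph assumption. For integrator chains, the relative degree assumption of \cite{tang} is exactly the condition for tracking all bounded behaviors with bounded controls. When it fails, our controls grow at the smallest order compatible with their accuracy (Theorem \ref{thm:limits}).
\end{itemize}
There is a price: exact tracking uses gains that tend to infinity, whereas \cite{tang} uses a relay with convergent gains. Remark \ref{rem:price} explains why some such feature is unavoidable, and Remark \ref{rem:gains} gives a version with bounded gains and a residual error.

Section 2 states the problem. Section 3 presents the controller and the main theorem. Section 4 treats solvability and lower bounds, Section 5 gives an example, and Section 6 concludes.

\section{Preliminaries and Problem Formulation}

Throughout, $|\cdot|$ is the maximum norm or its induced matrix norm, and $\mathbf 1$ is the vector of ones. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$. Differential equations and bounds on derivatives are understood almost everywhere.

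\subsection{Graph theory and trimmed sums}

We use weighted digraphs on $\{0,1,\dots,N\}$, where node $0$ is the leader and $\mathcal N=\{1,\dots,N\}$ is the set of followers. The weight $a_{ij}\ge0$ is positive when follower $i$ measures node $j$, which is then a neighbor of $i$. We set $a_{ii}=0$.

For an integer $F\geq0$ and a finite list $m$ of real numbers, define
\[
\Sigma_F(m)=\min_{\#D\le F}\ \sum_{j\notin D}\max\{m_j,0\},\qquad
\mathcal T_F(m)=\Sigma_F(m)-\Sigma_F(-m).
\]
Thus $\mathcal T_F$ adds the entries after discarding up to $F$ largest positive and up to $F$ most negative ones, as in the W-MSR rule \cite{leblanc}. It is Lipschitz, does not depend on the order of the entries, and ignores zeros. The map $\mathcal T_0$ is the ordinary sum. The next lemma is in the spirit of the matrix representation in \cite{vaidya}.

\begin{lemma}\label{lem:trim}
For $m\in\mathbb R^N$ and $m^{\mathrm a}\in\mathbb R^F$, there are $\theta_1,\dots,\theta_N\in[0,1]$, of which at most $F$ differ from $1$, such that $\mathcal T_F(m,m^{\mathrm a})=\sum_j\theta_jm_j$. They can be chosen as Borel functions of $(m,m^{\mathrm a})$.
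\end{lemma}
\noindent\textbf{Proof}. Appending entries cannot decrease $\Sigma_F$, and the $F$ appended entries form an allowed set $D$. Hence $\Sigma_F(m)\le\Sigma_F(m,m^{\mathrm a})\le\Sigma_0(m)$, and likewise for the negated lists. With $Q_\pm=\Sigma_0(\pm m)-\Sigma_F(\pm m)$, this gives
\[
-Q_+\le X\le Q_-,\qquad X\triangleq\mathcal T_F(m,m^{\mathrm a})-\sum\nolimits_jm_j.
\]
The number $Q_+$ is the sum of the (at most) $F$ largest positive entries of $m$, with ties broken by index. If $X<0$, give these entries the factor $1+X/Q_+$. If $X>0$, give the corresponding negative entries the factor $1-X/Q_-$. Set all other factors to $1$. \eop

\medskip
For a nonempty set $U\subseteq\mathcal N$, define the trimmed cut weight
\begin{equation}\label{eq:cut}
\kappa_U=\sum_{i\in U}\Big[a_{i0}+\Sigma_F\big((a_{ij})_{j\in\mathcal N\setminus U}\big)\Big].
\end{equation}
Call a digraph \emph{$F$-resilient} if every nonempty $U\subseteq\mathcal N$ contains an agent that has the leader as a neighbor or has at least $2F+1$ neighbors in $\mathcal N\setminus U$. This is a robustness condition of the type used in \cite{usevitch,rezaee}. For $F=0$, it says that there is a spanning tree rooted at the leader.

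\subsection{Problem formulation}

Follower $i$ has relative degree $r_i\ge1$ and dynamics
\begin{align}\label{sys:plant}
\begin{cases}
\dot z_i=f_i(z_i,x_i,t),\\
\dot x_{ij}=x_{i(j+1)},\qquad 1\le j<r_i,\\
\dot x_{ir_i}=b_i(z_i,x_i,t)u_i+g_i(z_i,x_i,t),\\
y_i=x_{i1},
\end{cases}
\end{align}
where $x_i=\col(x_{i1},\dots,x_{ir_i})$ and $u_i,y_i\in\mathbb R$. As in \cite{tang}, the agent measures $x_i$ but not $z_i$. The functions $f_i,g_i,b_i$ are unknown. The prescribed behavior is
\begin{equation}\label{sys:leader}
\dot w=Sw+dv(t),\qquad y_0=c^\top w,\qquad S=S_0+ds^\top .
\end{equation}
Here $w,s\in\mathbb R^n$, $c=\col(1,0,\dots,0)$, $d=\col(0,\dots,0,1)$, and $S_0$ has ones on the superdiagonal and zeros elsewhere. The unknown input $v$ is measurable and locally bounded. Up to a scaling of $v$, this includes the leader of \cite{tang}.

Let the measurable functions $a_{ij}(t)$ be the weights of the links that are sound, that is, uncorrupted, at time $t$. Agent $i$ obtains the readings $m_i=(a_{ij}(y_i-y_j))_{j\in\mathcal N}$, mixed with up to $F$ false readings $m_i^{\mathrm a}(t)\in\mathbb R^F$ that it cannot identify. The attack signals $m_i^{\mathrm a}$ are measurable and otherwise arbitrary. A reading of the leader, when present, is trusted. The only network signal used by agent $i$ is
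\begin{equation}\label{eq:sigma}
\sigma_i=a_{i0}(y_i-y_0)+\mathcal T_F(m_i,m_i^{\mathrm a})+\nu_i(t),
\end{equation}
where $\nu_i$ is a measurable, locally bounded noise. For $F=0$ and $\nu_i=0$, this is $\sum_{j=0}^Na_{ij}(y_i-y_j)$, and the leader need not be identified.

The coordination problem is the following. \emph{In the absence of noise, find local controllers such that, for all initial states, all bounded inputs $v$ and all attacks, every maximal solution is defined on $[0,\infty)$ and $e_i\triangleq y_i-y_0\to0$ for every $i\in\mathcal N$.}

\begin{assumption}\label{ass:plant}
The functions $f_i,g_i,b_i$ are measurable in $t$. On each compact set of $(z_i,x_i)$, uniformly in $t$, they are bounded and Lipschitz and $b_i$ has a positive lower bound. If $x_i$ is continuous and bounded on $[0,t^*)$, $t^*\le\infty$, then every solution of the $z_i$-equation on $[0,t^*)$ is bounded.
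\end{assumption}

Each agent uses two gain functions. A pair $(k,\alpha)$ of positive $C^1$ functions on $[0,\infty)$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
k\ge1,\qquad \dot k\ge0,\qquad \alpha=o(k),\qquad \frac{\dot k}{k}+\frac{|\dot\alpha|}{\alpha}+|s|=o(\alpha).
\end{equation}
Admissibility implies $\dot k/k^2\to0$. If $k\geq1$ increases to infinity and $\dot k=o(k^{3/2})$, then $(k,\sqrt k)$ is admissible for every $s$.

\begin{assumption}\label{ass:gain}
Each pair $(k_i,\alpha_i)$ is admissible. There are an admissible pair $(k,\alpha)$ and a constant $\vartheta\ge1$ such that $k\le k_i\le\vartheta k$ and $\alpha\le\alpha_i$ for all $i$.
\end{assumption}

\begin{assumption}\label{ass:graph}
There are $\bar a,T,\mu>0$ such that $\sum_{j=0}^Na_{ij}(t)\le\bar a$ for all $i$ and $t$, and
\[
\int_I k(t)\kappa_U(t)\,dt\ge\mu
\]
for every nonempty $U\subseteq\mathcal N$ and every interval $I$ with $\int_Ik(t)\,dt=T$.
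\end{assumption}

\begin{remark}
The agents of \cite{tang} have $f_i=A_i^0z_i+f_i^0(x_i)$ with $A_i^0$ Hurwitz, smooth nonlinearities and constant $b_i>0$, so they satisfy Assumption \ref{ass:plant}. Assumption \ref{ass:gain} is a design choice and needs no synchronized clocks. For example, $k_i=1+t_i+c_it$ and $\alpha_i=\sqrt{k_i}$ satisfy it for all $t_i\ge0$ and $c_i>0$. For $F=0$, the graphs of \cite{tang} satisfy Assumption \ref{ass:graph} for every $k$. None of $N,\bar a,T,\mu,\vartheta$ is used by the controller.
\end{remark}

\begin{remark}
State-dependent attacks are covered, since along any solution they are functions of time. Byzantine followers are also covered, provided that each sound follower has at most $F$ of them as neighbors at any time. One removes them from $\mathcal N$ and counts their readings as false.
\end{remark}

\section{Resilient Model Matching Design}

We first fix constants that depend only on $n$. Let $\ell_j=\binom nj$, $L=\max_j\ell_j$ and $A=S_0-\col(\ell_1,\dots,\ell_n)c^\top$. All eigenvalues of $A$ equal $-1$. Set
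\begin{equation}\label{eq:const}
G=\int_0^\infty|e^{A\tau}|\,d\tau\ge1,\qquad \delta=\frac1{16GL},\qquad \epsilon=\frac\delta n,\qquad p=\frac1{1-\delta}.
\end{equation}
Agent $i$ runs the following observer, with $\eta_i\in\mathbb R$ and $\xi_i\in\mathbb R^n$:
\begin{align}\label{sys:obs}
\begin{split}
\dot\eta_i&=c^\top S\xi_i-k_i\sigma_i,\\
\dot\xi_i&=S\xi_i-\col(\ell_1\Omega_i,\ell_2\Omega_i^2,\dots,\ell_n\Omega_i^n)(\xi_{i1}-\eta_i),\\
\Omega_i&=\alpha_i+k_i\big(1+k_i^n|\xi_{i1}-\eta_i|\big)^{-\epsilon}.
\end{split}
\end{align}
The first equation is a first-order consensus law. The second differentiates $\eta_i$ and returns the result as a feedforward term. The network amplifies the error in this term by an unknown factor. However, the bandwidth $\Omega_i$ drops when the scaled error is large, so the loop gain is small at large amplitudes on every network.

Along any solution, Lemma \ref{lem:trim} provides measurable factors $\theta_{ij}(t)$. Put $h_{i0}=k_ia_{i0}$ and $h_{ij}=k_i\theta_{ij}a_{ij}$ for $j\in\mathcal N$. Let $H(t)\in\mathbb R^{N\times N}$ have diagonal entries $\sum_{j=0}^Nh_{ij}$ and off-diagonal entries $-h_{ij}$. With $e=\col(e_1,\dots,e_N)$, we have
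\begin{equation}\label{eq:H}
k_i\sigma_i=(He)_i+k_i\nu_i,\qquad \sum_{j=0}^Nh_{ij}\le\vartheta\bar ak,\qquad \sum_{i\in U}\sum_{j\notin U}h_{ij}\ge k\kappa_U .
\end{equation}
The last sum includes $j=0$, and the inequality holds because at most $F$ factors in each row differ from $1$. The following estimate is of a standard kind \cite{moreau}. We prove it in the form needed here.

\begin{lemma}\label{lem:Phi}
Under Assumptions \ref{ass:gain} and \ref{ass:graph}, the transition matrix $\Phi$ of $-H(t)$ satisfies
\[
|\Phi(t,\tau)|\le K\exp\Big(-2\lambda\int_\tau^tk\Big),\qquad t\ge\tau,
\]
where $K\ge1$ and $\lambda>0$ depend only on $N,\bar a,\vartheta,T,\mu$.
\end{lemma}
\noindent\textbf{Proof}. The off-diagonal entries of $-H$ are nonnegative, so $\Phi\ge0$ entrywise and $|\Phi|=\max_i(\Phi\mathbf1)_i$. Fix $\tau$. Let $P_0(t)=\exp(\vartheta\bar a\int_\tau^tk)\ge1$ and $P_i(t)=P_0(t)[1-(\Phi(t,\tau)\mathbf 1)_i]$. Then
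\[
\dot P_i=\Big(\vartheta\bar ak-\sum_{j=0}^Nh_{ij}\Big)P_i+\sum_{j=0}^Nh_{ij}P_j,\qquad P_i(\tau)=0 .
\]
All coefficients are nonnegative. Hence each $P_i$ is nonnegative and nondecreasing, and $|\Phi|\le1$.

Divide $[\tau,\infty)$ into consecutive windows with $\int k=T$, and let $\mu_0=\min\{1,\mu/N\}$. Suppose that after $m<N$ windows some $m$ followers have $P_j\ge\mu_0^m$. Let $U$ consist of the other followers. By \eqref{eq:H}, some $i\in U$ has $\int\sum_{j\notin U}h_{ij}\ge\mu/N$ on the next window, so $P_i\ge\mu_0^{m+1}$ at its end. By induction, after $N$ windows we have $|\Phi|\le1-q$, where $q=\mu_0^Ne^{-\vartheta\bar aNT}\in(0,1)$. Iterating gives the claim with $K=1/(1-q)$ and $2\lambda=\ln K/(NT)$. \eop

\medskip
The observer is driven by the physical outputs, since $\eta_i$ is never transmitted. The next lemma shows that it works whenever each $y_i$ stays close to $\eta_i$. We call a $C^1$ function $E\ge1$ an \emph{envelope} if $\dot E/E=o(\alpha)$ and
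\begin{equation}\label{eq:env}
|v(t)|^p\le E(t),\qquad k(t)^n|\nu_i(t)|\le E(t)\qquad\text{for all $i$ and all large $t$}.
\end{equation}
If $v$ and all $k^n\nu_i$ are bounded, a constant is an envelope.

\begin{lemma}\label{lem:obs}
Under Assumptions \ref{ass:gain} and \ref{ass:graph}, there is a constant $C_0$, depending only on $n,N,\bar a,\vartheta,T,\mu$, with the following property. Let $E$ be an envelope, and let \eqref{eq:sigma} and \eqref{sys:obs} hold on $[0,\infty)$ with continuous $y_i$ such that $|y_i-\eta_i|\le2k^{-n}$ for $t\ge1$. Then, for all large $t$,
\[
|\eta_i-y_0|\le C_0Ek^{-n},\qquad |\xi_{ij}-w_j|\le C_0Ek^{j-1-n},\quad 1\le j\le n .
\]
\end{lemma}
\noindent\textbf{Proof}. We construct a tube around the leader's trajectory and show that it is invariant.

{\bf Step 1}: \emph{The tube.} Let $\beta=\min\{1,\lambda\delta/(4K)\}$. Choose $M\ge(2/\delta)^p$ such that
\begin{equation}\label{eq:M}
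\vartheta\big(M^{-\epsilon}+(4\bar a+1)/M\big)\le\beta/2 .
\end{equation}
For a constant $M_0>0$ to be selected, define
\[
R=\Big(ME+\frac{M_0}{1+t}\Big)k^{-n},\qquad \omega_i=\alpha_i+k_i(1+k_i^nR)^{-\epsilon}.
\]
We claim that there is $t_0\ge1$, \emph{independent of $M_0$}, such that for $t\ge t_0$ and all $i$,
\begin{gather}
\frac{|\dot R|}R+(n-1)\frac{|\dot\omega_i|}{\omega_i}\le\delta\omega_i,\qquad \frac{|\dot R|}{R}\le\lambda k,\label{c1}\\
\sum_{j=1}^n|s_j|\omega_i^{j-1-n}\le\delta,\qquad |v|\le\delta R\omega_i^n,\label{c2}\\
R\omega_i+4\vartheta\bar ak^{1-n}+k_i|\nu_i|\le\beta kR.\label{c3}
\end{gather}
By \eqref{eq:adm}, the derivative of $1/\alpha$ tends to zero, so $1/(1+t)=o(\alpha)$. Therefore, uniformly in $M_0$,
\[
\frac{|\dot R|}R\le\frac{|\dot E|}E+\frac1{1+t}+n\frac{\dot k}k=o(\alpha),\qquad
\frac{|\dot\omega_i|}{\omega_i}\le\frac{|\dot\alpha_i|}{\alpha_i}+2\frac{\dot k_i}{k_i}+\frac{|\dot R|}R=o(\alpha_i).
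\]
Since $\omega_i\ge\alpha_i\ge\alpha$ and $\alpha=o(k)$, this gives \eqref{c1}. The first inequality in \eqref{c2} is trivial if $s=0$. Otherwise it follows because \eqref{eq:adm} forces $\alpha_i\to\infty$. For the second, $k_i^nR\ge ME\ge1$ and $n\epsilon=\delta$ give
\[
R\omega_i^n\ge k_i^nR\,(1+k_i^nR)^{-\delta}\ge\tfrac12(ME)^{1/p}\ge|v|/\delta .
\]
Finally, the left side of \eqref{c3} divided by $kR$ is at most $\alpha_i/k+\vartheta(M^{-\epsilon}+(4\bar a+1)/M)$. Now \eqref{eq:M} and $\alpha_i/k\to0$ give \eqref{c3}.

Introduce the normalized errors
\[
\pi_i=\frac{\eta_i-y_0}R,\qquad \chi_{ij}=\frac{\xi_{ij}-w_j}{R\,\omega_i^{j-1}},\qquad \chi_i=\col(\chi_{i1},\dots,\chi_{in}).
\]
Let $G_0=\sup_{\tau\ge0}|e^{A\tau}|$. Since $\omega_i(t_0)\ge\alpha_i(t_0)>0$, we can fix $M_0$ so large that $|\pi_i(t_0)|\le\delta/(4K)$ and $|\chi_i(t_0)|\le1/(8G_0)$ for all $i$. Consider any interval $[t_0,t']$ on which
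\begin{equation}\label{eq:tube}
|\pi_i|\le\delta,\qquad|\chi_i|\le1/2\qquad\text{for all }i.
\end{equation}

{\bf Step 2}: \emph{The differentiators.} Put $\rho_i=\chi_{i1}-\pi_i$, so that $\xi_{i1}-\eta_i=R\rho_i$ and $|\rho_i|\le1$. From \eqref{sys:leader} and \eqref{sys:obs}, $\dot\chi_i=\omega_i(A\chi_i+\Gamma_i)$, where
\begin{align*}
\Gamma_{ij}={}&\ell_j\pi_i+\ell_j\Big[1-\Big(\frac{\Omega_i}{\omega_i}\Big)^j\Big]\rho_i
-\frac1{\omega_i}\Big[\frac{\dot R}R+(j-1)\frac{\dot\omega_i}{\omega_i}\Big]\chi_{ij}\\
&+d_j\Big[\sum_{l=1}^ns_l\,\omega_i^{l-1-n}\chi_{il}-\frac v{R\omega_i^n}\Big].
\end{align*}
For $\rho_i\ne0$, we have $|\rho_i|(1+k_i^nR)\le1+k_i^nR|\rho_i|\le1+k_i^nR$. Hence $1\le\Omega_i/\omega_i\le|\rho_i|^{-\epsilon}$. By the inequality $x^{1-a}\le(1-a)x+a$ for $x\ge0$ and $0<a<1$,
\[
\Big|1-\Big(\frac{\Omega_i}{\omega_i}\Big)^j\Big|\,|\rho_i|\le|\rho_i|^{1-j\epsilon}-|\rho_i|\le j\epsilon\le\delta .
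\]
This also holds for $\rho_i=0$. With \eqref{c1}, \eqref{c2} and \eqref{eq:tube}, we obtain $|\Gamma_i|\le2L\delta+2\delta\le4L\delta$. Variation of constants in the time variable $\int\omega_i$ yields
\begin{equation}\label{eq:chi}
|\chi_i(t)|\le G_0|\chi_i(t_0)|+4GL\delta\le3/8,\qquad t\in[t_0,t'].
\end{equation}

{\bf Step 3}: \emph{The network.} Let $y$ and $\eta$ stack the $y_i$ and $\eta_i$, and put $\bar\eta=\eta-y_0\mathbf1$. By \eqref{eq:H},
\[
\dot{\bar\eta}=-H\bar\eta+\Theta,\qquad \Theta_i=c^\top[S(\xi_i-w)-dv]-(H(y-\eta))_i-k_i\nu_i .
\]
The first term of $\Theta_i$ equals $R\omega_i\chi_{i2}$ if $n\ge2$, and $s_1R\chi_{i1}-v$ if $n=1$. By \eqref{eq:tube} and \eqref{c2}, its modulus is at most $R\omega_i$ in both cases. Since $|H|\le2\vartheta\bar ak$, \eqref{c3} gives $|\Theta|\le\beta kR$. By \eqref{c1}, $R(\tau)\le R(t)\exp(\lambda\int_\tau^tk)$ for $t_0\le\tau\le t$. Lemma \ref{lem:Phi} now gives, on $[t_0,t']$,
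\begin{equation}\label{eq:pi}
\frac{|\bar\eta(t)|}{R(t)}\le K\max_i|\pi_i(t_0)|+K\beta\int_{t_0}^tk(\tau)e^{-\lambda\int_\tau^tk}\,d\tau\le\frac\delta4+\frac{K\beta}\lambda\le\frac\delta2 .
\end{equation}

The bounds \eqref{eq:chi} and \eqref{eq:pi} are strictly stronger than \eqref{eq:tube}. By continuity, \eqref{eq:tube} holds for all $t\ge t_0$. Moreover, $\omega_i\le k$ by \eqref{c3}, and $R\le(M+1)Ek^{-n}$ for $t\ge M_0$. The lemma follows with $C_0=M+1$. \eop

\medskip
It remains to keep $y_i$ close to $\eta_i$. We use a rescaled form of the funnel controller of \cite{berger}. Let $\gamma(\zeta)=\zeta/(1-\zeta^2)$ for $|\zeta|<1$, and let $\varphi(t)=t/(1+t)$. Set $q_{i1}=\eta_i$, $q_{ij}=\xi_{ij}$ for $2\le j\le n$, and $q_{ij}=0$ for $j>n$. The control law is
\begin{align}\label{ctr}
\begin{split}
\zeta_{i0}&=0,\qquad \zeta_{ij}=\varphi\,k_i^{n+1-j}(x_{ij}-q_{ij})+\gamma(\zeta_{i(j-1)}),\quad 1\le j\le r_i,\\
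u_i&=-\gamma(\zeta_{ir_i}).
\end{split}
\end{align}
Since $\varphi(0)=0$, it is defined at $t=0$ for every state. Apart from the gain functions, its design uses only $S$, $r_i$ and $F$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:plant}--\ref{ass:graph} hold. For all initial states, inputs, attacks and noises, the system \eqref{sys:plant}--\eqref{eq:sigma} under \eqref{sys:obs} and \eqref{ctr} has a unique solution on $[0,\infty)$, and each $u_i$ is continuous in time. Moreover:
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $n,N,\bar a,\vartheta,T,\mu$, such that for every envelope $E$,
\[
|e_i(t)|\le C\,E(t)\,k(t)^{-n}\qquad\text{for all large }t.
\]
\item[(ii)] If $v$ and all $k^n\nu_i$ are bounded, then $e_i^{(j)}=O(k^{j-n})$ for $0\le j<\min\{r_i,n\}$. In particular, the coordination problem is solved when $k\to\infty$.
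\item[(iii)] Suppose that $w$, $v$ and all $k^n\nu_i$ are bounded. If $r_i\le n$ or $k$ is bounded, then $z_i,x_i,\eta_i,\xi_i,u_i$ are bounded. If $r_i>n$ and the functions $g_i$ and $1/b_i$ are bounded, then $u_i=O(k^{r_i-n})$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof}. The closed loop is defined on the relatively open set $\mathcal D$ of times $t\ge0$ and states for which all $|\zeta_{ij}|<1$. Its right-hand side is measurable in $t$. On compact subsets of $\mathcal D$ it is Lipschitz in the state, and by Lemma \ref{lem:trim} it is bounded there whatever the attack. Hence there is a unique maximal Carath\'eodory solution on some $[0,t^*)$. If $t^*<\infty$, it leaves every compact subset of $\mathcal D$. Continuity of $u_i$ is clear from \eqref{ctr}. Fix $t_1\in(0,t^*)$. In the three steps below, ``bounded'' refers to $[t_1,t^*)$.

{\bf Step 1}: \emph{The local loop.} We drop the agent index except in $k_i$. Define
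\begin{align*}
\bar x_j&=\varphi k_i^{n+1-j}(x_j-q_j)=\zeta_j-\gamma(\zeta_{j-1}),\qquad D_j=k_i^{n-j}(\dot q_j-q_{j+1}),\\
B_j&=\frac1{k_i}\Big[\frac{\dot\varphi}\varphi+(n+1-j)\frac{\dot k_i}{k_i}\Big]\bar x_j+\gamma'(\zeta_{j-1})\frac{\dot\zeta_{j-1}}{k_i}-\varphi D_j .
\end{align*}
The coefficient of $\bar x_j$ in $B_j$ is bounded, because $\dot k_i/k_i^2\to0$. Differentiating \eqref{ctr} gives
\begin{align}
\dot\zeta_j&=k_i\big[-\gamma(\zeta_j)+\zeta_{j+1}+B_j\big],\qquad j<r,\label{eq:zj}\\
\dot\zeta_r&=\varphi k_i^{n+1-r}b\,\big[-\gamma(\zeta_r)+W\big],\qquad W=\frac{g-q_{r+1}+k_i^{r-n}B_r/\varphi}{b}.\label{eq:zr}
\end{align}
Both have the form $\dot\zeta=a(t)[-\gamma(\zeta)+X(t)]$ with $a>0$. The function $\gamma$ is odd and increasing, so $|\zeta|$ decreases whenever $|\gamma(\zeta)|>|X|$. Consequently
\begin{equation}\label{eq:barrier}
|\gamma(\zeta(t))|\le\max\Big\{|\gamma(\zeta(t_1))|,\ \operatorname*{ess\,sup}_{[t_1,t]}|X|\Big\}.
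\end{equation}
Suppose that $\gamma(\zeta_{j-1})$ and $\dot\zeta_{j-1}/k_i$ are bounded, which is trivial for $j=1$. Then $\bar x_j$ and $\gamma'(\zeta_{j-1})$ are bounded. If $D_j$ is bounded, so is $B_j$. If also $j<r$, then \eqref{eq:zj} and \eqref{eq:barrier} show that $\gamma(\zeta_j)$ and $\dot\zeta_j/k_i$ are bounded. By induction we obtain, for $1\le j\le r$:
\begin{quote}
$(*)$ If $D_1,\dots,D_{j-1}$ are bounded, so are $\bar x_1,\dots,\bar x_j$. If $D_j$ is also bounded, so is $B_j$.
\end{quote}
By \eqref{sys:obs}, $D_j=0$ for $j>n$, and
\begin{equation}\label{eq:D}
D_1=d_1s^\top\xi-k_i^n\sigma,\qquad D_j=d_js^\top\xi-\ell_j(\Omega/k_i)^jk_i^n(\xi_1-\eta),\quad2\le j\le n .
\end{equation}

{\bf Step 2}: \emph{Global existence.} Suppose that $t^*<\infty$. Since $|\zeta_{i1}|<1$, every $y_i-\eta_i$ is bounded. By Lemma \ref{lem:trim} and $\Omega_i\le\alpha_i+k_i$, the right-hand sides of \eqref{sys:obs} are bounded by an affine function of the norm of all observer states. Gronwall's inequality shows that all $\eta_i$ and $\xi_i$ are bounded. Hence so are all $\sigma_i$ and all $D_j$. By $(*)$, $x_i$ and $B_{r_i}$ are bounded. Assumption \ref{ass:plant} then bounds $z_i$, $g_i$ and $1/b_i$, and \eqref{eq:zr}, \eqref{eq:barrier} bound $\gamma(\zeta_{ir_i})$. The other $\gamma(\zeta_{ij})$ are bounded by Step 1. The solution thus stays in a compact subset of $\mathcal D$, a contradiction.

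{\bf Step 3}: \emph{The estimates.} For $t\ge1$ we have $\varphi\ge1/2$, so $|y_i-\eta_i|\le2k^{-n}$. Lemma \ref{lem:obs} gives (i) with $C=C_0+2$.

For (ii), take a constant envelope. By (i) and Lemmas \ref{lem:trim} and \ref{lem:obs}, the signals $k_i^n\sigma_i$ and $k_i^n(\xi_{i1}-\eta_i)$ are bounded. The ratio $\Omega_i/k_i$ is bounded as well. Since $d_j=0$ for $j<n$, \eqref{eq:D} shows that $D_1,\dots,D_{n-1}$ are bounded. By $(*)$, $x_{ij}-q_{ij}=O(k^{j-1-n})$ for $j\le\min\{r_i,n\}$. Lemma \ref{lem:obs} gives the same order for $q_{ij}-w_j$, and (ii) follows.

For (iii), Lemma \ref{lem:obs} shows that $\eta_i$ and $\xi_i$ are bounded, so $D_n$ is bounded too. By $(*)$, $B_{r_i}$ is bounded and $x_{ij}=q_{ij}+O(k^{j-1-n})$ for all $j\le r_i$. If $r_i\le n$ or $k$ is bounded, then $x_i$, $z_i$ and $W$ are bounded in turn. If $r_i>n$ and $g_i$, $1/b_i$ are bounded, then $W=O(k^{r_i-n})$. In both cases \eqref{eq:barrier} and the monotonicity of $k$ give the stated bound on $u_i$. \eop

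\begin{remark}
With $F=0$, a fixed connected graph and $k\to\infty$, part (ii) gives the tracking conclusion of \cite[Theorem 3]{tang} without Assumptions 2 and 3 of that paper. Several ingredients are borrowed. Sublinear output injection comes from homogeneous differentiators and observers \cite{levant,andrieu}. Turning boundedness into convergence by a growing scale is used in \cite{song,lee}. The new element is the loop \eqref{sys:obs} together with Lemma \ref{lem:obs}, in which a small-gain argument in the spirit of \cite{jiang} closes on every network with no tuning.
\end{remark}

\begin{remark}\label{rem:gains}
Any leader \eqref{sys:leader} can be rewritten with $s=0$ and input $y_0^{(n)}$. This has two consequences.

First, the pair with constant $k\ge1$ and $\alpha=(1+t)^{-1/2}$ is then admissible. If $|y_0^{(n)}|\le l$ and $|\nu_i|\le\bar\nu$, part (i) gives
\[
\limsup_{t\to\infty}|e_i|\le C\big[(1+l^p)k^{-n}+\bar\nu\big].
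\]
No gain threshold is needed, and for $F=0$ Assumption \ref{ass:graph} becomes uniform joint connectivity.

Second, $S$ need not be known. If $v$ grows at most exponentially, so does $y_0^{(n)}$. Without noise, $k=e^{t^2}$, $\alpha=\sqrt k$ and an exponential envelope give $e_i\to0$.
\end{remark}

\section{Fully Distributed Solvability and Its Limits}

We now compare the design with all other distributed controllers. By an \emph{arbitrary distributed controller} we mean a possibly time-varying differential equation or inclusion at each follower, driven by that follower's state and by the data on its incoming links. It may be designed with full knowledge of the agents and the graphs, and a sound link may carry any function of the states at its two ends. We only require that every interconnection of such nodes has a solution that is global or can be continued until the state of some node leaves every compact subset of its domain.

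Let the physical network switch measurably within a finite family $\mathbb G$ of weighted digraphs. At each time, for each follower, an attacker may select up to $F$ incoming links from other followers and replace their data. The selection and the data are measurable in time. There is no noise.

\begin{theorem}\label{thm:iff}
Under Assumption \ref{ass:plant}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Some distributed controller solves the coordination problem for all switching signals in $\mathbb G$.
\item[(b)] Every graph in $\mathbb G$ is $F$-resilient.
\item[(c)] The controller \eqref{sys:obs}, \eqref{ctr} solves the problem for all switching signals in $\mathbb G$ and all gains that satisfy Assumption \ref{ass:gain} with $k\to\infty$.
\end{enumerate}
Furthermore, for every continuous $\psi\colon[0,\infty)\to(0,\infty)$ there are common gains, depending only on $\psi$ and $n$, for which (b) implies $e_i=o(\psi)$ for all bounded inputs.
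\end{theorem}
\noindent\textbf{Proof}. Suppose that (b) holds, and let $\underline a$ be the smallest positive weight in $\mathbb G$. At each time, every nonempty $U\subseteq\mathcal N$ contains an agent with a leader link or with at least $F+1$ sound links from $\mathcal N\setminus U$. Hence $\kappa_U\ge\underline a$, and Assumption \ref{ass:graph} holds for every $k$ with $T=1$ and $\mu=\underline a$. Theorem \ref{thm:main} gives (c). Clearly (c) implies (a).

To see that (a) implies (b), we use a doubling argument of the kind introduced in \cite{flm}. Suppose that a set $U$ violates the definition for some graph in $\mathbb G$, and keep this graph fixed. No $i\in U$ measures the leader, and the neighbors of $i$ outside $U$ split into disjoint sets $\mathcal N_i^0$ and $\mathcal N_i^1$ with at most $F$ elements each.

Build a system with one copy of $U$ and two copies, labeled $\iota=0,1$, of all other nodes. In copy $\iota$ the leader has $w\equiv\iota c$ and $v\equiv-\iota s_1$, so $y_0\equiv\iota$. A follower outside $U$ takes its data from $U$ and from its own copy. A follower $i\in U$ takes its data from $U$ and, for each $\iota$, from the nodes $\mathcal N_i^\iota$ of copy $\iota$. Consider a maximal solution. Its restriction to $U$ and copy $\iota$ is a solution of the original network in which the links from $\mathcal N_i^{1-\iota}$ to $i\in U$ are corrupted. This is an allowed attack. By (a), no node can escape in finite time, so the solution is global. Applying (a) to both restrictions gives $y_i\to0$ and $y_i\to1$ for $i\in U$, a contradiction.

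For the last claim, define
\[
\psi_0(t)=\min\Big\{1,\min_{[0,t]}\psi^{1/(2n)}\Big\},\qquad \Psi(t)=\int_t^\infty e^{-\tau}\psi_0(\tau)\,d\tau,\qquad k=\Psi^{-2}.
\]
Then $k\ge1$ increases to infinity and $\dot k/k^{3/2}=2e^{-t}\psi_0\to0$, so $(k,\sqrt k)$ is admissible. Since $\Psi\le e^{-t}\psi_0$, we have $k^{-n}\le e^{-2nt}\psi$. Theorem \ref{thm:main}(ii) completes the proof. \eop

\medskip
The next theorem shows that the orders in Theorem \ref{thm:main} are sharp. A \emph{bounded behavior} is a smooth trajectory of \eqref{sys:leader} with $w$ and $v$ bounded. In parts (ii) and (iii), $u$ is any measurable, locally bounded input of the chain $y^{(r)}=u$. It may even depend on the leader's future.

\begin{theorem}\label{thm:limits}
Let $k\ge1$ be a nondecreasing $C^1$ function with $\dot k/k^2\to0$.
\begin{enumerate}
\item[(i)] There is a time-varying graph satisfying Assumption \ref{ass:graph} on which, even without attacks, no distributed controller achieves $e_i=o(k^{-n})$ for all bounded behaviors.
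\item[(ii)] For each $r\ge n$ there is a bounded behavior such that $y-y_0\to0$ forces $u$ to be unbounded if $r>n$, and not uniformly continuous if $r=n$.
\item[(iii)] If $r>n$ and $k\to\infty$, there is a bounded behavior such that $y-y_0=O(k^{-n})$ forces $\limsup_{t\to\infty}|u|/k^{r-n}>0$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof}. Take a smooth function $\phi$ that vanishes outside $(-1,1)$ and has $\phi(0)=1$. For $0<h_m\le1$ and times $t_m\geq4$ at least $4$ apart, let
\begin{equation}\label{eq:bump}
y_0(t)=\sum_{m\ge1}h_m^n\,\phi\Big(\frac{t-t_m}{h_m}\Big).
\end{equation}
The derivatives of $y_0$ up to order $n$ are bounded. Hence $w=\col(y_0,\dots,y_0^{(n-1)})$ and $v=y_0^{(n)}-s^\top w$ form a bounded behavior. Also, the derivative of $1/k$ tends to zero, so
\begin{equation}\label{eq:slow}
k\big(t+\tau/k(t)\big)/k(t)\to1\quad\text{uniformly for $\tau$ in bounded sets}.
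\end{equation}

(i) Take $t_m=4m$ and $h_m=1/k(t_m)$. Start from any fixed $F$-resilient graph, with smallest positive weight $\underline a$, and switch off the leader's links on the intervals $[t_m-h_m,t_m+h_m]$. By \eqref{eq:slow}, the integrals of $k$ over these intervals have a common bound $T_0$. Each gap between them has $\int k\ge2$. A window with $\int k=T_0+2$ either contains a whole gap or meets at most one of the intervals. So Assumption \ref{ass:graph} holds with $T=T_0+2$ and $\mu=2\underline a$. The followers' equations are identical for the behaviors $y_0$ and $-y_0$, since both vanish whenever the leader is observed. These behaviors differ by $2k(t_m)^{-n}$ at $t_m$, so the error cannot be $o(k^{-n})$ for both.

For (ii) and (iii), let the sequence $J_m$ take every positive integer value infinitely often, and let $t_{m+1}-t_m\ge r+3$. Write $\Delta_hy(t)=y(t+h)-y(t)$. Then
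\begin{equation}\label{eq:diff}
|\Delta_{h_m}^jy_0(t_m)|=h_m^n\quad(j\le r+1),\qquad
\Delta_h^ry(t)=\int_{[0,h]^r}u(t+\tau_1+\dots+\tau_r)\,d\tau .
\end{equation}

(ii) Take $h_m=1/J_m$. Fix $h=1/J$ and let $m\to\infty$ along $J_m=J$. If $y-y_0\to0$, then $|\Delta_h^jy(t_m)|\to h^n$ for $j\le r+1$. For $r>n$, the case $j=r$ gives $\sup|u|\ge J^{r-n}$. For $r=n$, the case $j=n+1$ gives $\sup_t|u(t+1/J)-u(t)|\ge1$. Since $J$ is arbitrary, both claims follow.

(iii) Choose $t_m$ so large that $h_m=J_m/k(t_m)\le1$. Suppose that $|y-y_0|\le C_1k^{-n}$ for large $t$, and fix $J$ with $J^n\ge2^{r+1}C_1$. For large $m$ with $J_m=J$,
\[
|\Delta_{h_m}^ry(t_m)|\ge h_m^n-2^rC_1k(t_m)^{-n}\ge h_m^n/2 .
\]
By \eqref{eq:diff}, the supremum of $|u|$ on $[t_m,t_m+rh_m]$ is at least $\frac12J^{n-r}k(t_m)^{r-n}$. Together with \eqref{eq:slow}, this proves (iii). \eop

\begin{remark}\label{rem:price}
Part (i) with constant $k$ shows that uniform joint connectivity alone does not permit exact tracking of a driven leader. By part (ii) and Theorem \ref{thm:main}(iii), integrator chains on an $F$-resilient network can track all bounded behaviors with bounded controls if and only if all $r_i\le n$.

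Part (ii) also explains the growing gains. On a fixed graph without attacks, a time-invariant controller given by everywhere continuous maps produces a uniformly continuous $u$ whenever the closed-loop state is bounded. For a chain with $r=n$, such a loop cannot track every bounded behavior exactly. The law in \cite{tang} gives up continuity, and ours gives up bounded gains.
\end{remark}

\section{Examples}

We apply the theorems to an enlarged version of the example in \cite{tang}. The leader is $\dot w_1=w_2$, $\dot w_2=v$. Each of $N\ge4$ followers is a controlled damped oscillator, FitzHugh--Nagumo system or Van der Pol oscillator as in \cite{tang}, or one of the systems
\[
\text{(A)}\quad\dot z_i=-z_i+y_i,\quad\dot y_i=z_i^3+u_i,\qquad\qquad\text{(B)}\quad y_i^{(3)}=u_i .
\]
System (A) is not globally Lipschitz in $z_i$, and the relative degree of (B) exceeds that of the leader.

Let $F=1$ and arrange the followers in any order. The first three measure the leader, and each later one measures its three immediate predecessors. This graph is $1$-resilient, because the first member of any set $U$ either measures the leader or has three neighbors outside $U$. The order may change arbitrarily in time.

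For $n=2$,
\[
e^{A\tau}=e^{-\tau}\begin{bmatrix}1-\tau&\tau\\-\tau&1+\tau\end{bmatrix},
\]
so $G=3$, $L=2$, $\epsilon=1/192$ and $p=96/95$. Take $k_i=e^{t+t_i}$ and $\alpha_i=\sqrt{k_i}$, with arbitrary clock offsets $t_i\ge0$, and assume no noise. Theorem \ref{thm:main} gives $e_i=O(e^{-2t})$ for every $N$, every bounded $v$ and every attack on one follower link per agent. If $w$ is also bounded, the controls of type (B) agents are $O(e^t)$ and all other controls are bounded. For the unbounded input $v=t\sin t$, the same controller gives $e_i=O(t^pe^{-2t})$.

If one incoming link of a later follower $i$ is deleted from one of these graphs, then $U=\{i\}$ violates resilience. By Theorem \ref{thm:iff}, no distributed controller then solves the problem.

\section{Conclusions}

We have given a communication-free controller with which unknown normal-form agents track a driven leader over switching digraphs, despite a known number of falsified follower readings. For arbitrary switching within a finite family, it works whenever the problem is solvable at all. Exact tracking requires growing gains, and the error constant obtained from the proof is conservative. Sharper constants and the local adaptation of $k_i$ to unknown outage lengths remain to be studied.

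\end{document}
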